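# A short proof of the performance guarantees for a spiking network that computes sparse representations

Claude

*Autonomous unpublished manuscript*

**The hybrid distributed algorithm (HDA) of Hu, Genkin and Chklovskii represents a signal by the firing rates of integrate-and-fire neurons. It has three guarantees: a Lasso-type energy decreases, the representation error is O(1/*t*), and the error still vanishes under time-varying noise. Here, we prove each in a few lines by following the accumulated residual instead of the firing rates. A spike lowers the squared norm of this residual by at least the square of the threshold. This inequality replaces the longest calculation of the original analysis, together with its case distinction, and also covers neurons pushed past threshold. The same step shows that the dynamics exist for all time and that the firing rates have at most twice the optimal $l_1$-norm.**

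## 1 Introduction

Sparse representations over a redundant dictionary are used in signal processing (Chen, Donoho, & Saunders, 1998) and statistics (Tibshirani, 1996), and can be computed by networks of analog neurons (Rozell, Johnson, Baraniuk, & Olshausen, 2008). Hu, Genkin and Chklovskii (2012) proposed a spiking network for this task, HDA, and supported it with three theorems.

Later analyses concern related networks. Tang, Lin and Davies (2017) prove convergence for a network with filtered synaptic currents. Chou, Chung and Lu (2018) prove convergence to minimum $l_1$-norm when the dictionary satisfies regularity conditions and the spikes are sufficiently weak. We know of no later proof of the energy theorem for HDA, so we compare with the original.

In this paper, we shorten the analysis of HDA using two existing ideas. The first is to track the accumulated residual. It appears in the original proof of the 1/*t* bound and is the "dual" variable of Chou et al. (2018). The second is that a threshold crossing controls the change in a squared norm. This is the basic step of the perceptron proof (Novikoff, 1962) and the design principle of spike coding networks (Bourdoukan, Barrett, Machens, & Denève, 2012; Boerlin, Machens, & Denève, 2013).

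The simplification lies in the energy and noise theorems. Once the potentials are known to stay below threshold, the original derivation of the 1/*t* bound is already essentially one line, and we do not claim to shorten it. For that theorem our contribution is to justify the premise, which the original takes for granted.

We state the model in §2 and derive the spike inequality in §3. The proofs of the three guarantees follow in §4. The remaining material is supplementary: §5 proves further results, §6 shows by example what cannot be improved, and §7 summarizes.

## 2 Problem statement and existing proofs

Let $A\in\mathbb R^{m\times n}$ have columns $A_i$ of unit length, and write $\|\cdot\|$ for the Euclidean norm. HDA is aimed at the basis pursuit problem

$$\min\|u\|_1\quad\text{s.t.}\quad Au=f. \tag{1}$$

For the error bounds we assume, as do Hu et al. (2012), that $A$ has full row rank. Equivalently,

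$$\rho:=\min_{\|x\|=1}\|A^Tx\|_\infty>0 .$$

Let $F(t)$ be the integrated input, a continuous function with $F(0)=0$. For a constant signal, $F(t)=tf$. Let $s$ be the signed spike train and $w(t)=\int_0^t s(t')dt'\in\mathbb Z^n$ the net spike count. With threshold $\lambda>0$, the output is $u=\lambda\bar s$, where $\bar s(t)=w(t)/t$. The accumulated residual and the membrane potentials are

$$r(t)=F(t)-\lambda Aw(t),\qquad v(t)=A^Tr(t). \tag{2}$$

**Continuous-time evolution:** Start from $w=0$. Whenever some node has $|v_i|\ge\lambda$, one such node fires instantaneously, $w_i\leftarrow w_i+\operatorname{sign}(v_i)$, and $v$ is updated by (2). Otherwise $w$ stays constant.

This is the evolution (20, 21) of Hu et al. (2012) with two conventions made explicit. First, spikes occur one at a time. Their energy proof assumes this, and the theorem is false without it (§6). Second, a node pushed past threshold by another spike also fires. Their Algorithm 3 handles such nodes in order of magnitude, whereas we allow any order.

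Values at time $t$ are taken after all spikes at that instant, so

$$\|v(t)\|_\infty<\lambda. \tag{3}$$

The original analysis presupposes that this evolution is well defined, with finitely many spikes in any bounded interval. Theorem 4 proves this, independently of §4.

The original proof of the energy theorem works with $\bar s$. At a spike, it expands both terms of the energy, computes the change of $|\bar s_i|$, and distinguishes cases by the sign of $\bar s_is_i$ (their Eq. 23). It requires $|v_i|=\lambda$ exactly and leaves out the case $\bar s_i=0$. The original proof of the noise theorem expands a squared error and estimates a cross term (their Eqs. 26, 27). We need neither calculation.

## 3 Spikes as perceptron steps

When node $i$ fires, put $a=\operatorname{sign}(v_i)A_i$. The spike replaces $r$ by $r-\lambda a$, and the firing condition is $a^Tr\ge\lambda$. Since $\|a\|=1$,

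$$\|r\|^2-\|r-\lambda a\|^2=2\lambda\,a^Tr-\lambda^2\ \ge\ \lambda^2. \tag{4}$$

Thus **every spike lowers $\|r\|^2$ by at least $\lambda^2$.**

## 4 Asymptotic performance guarantees

We now prove the three theorems of Hu et al. (2012), keeping their numbering. Theorem 1 concerns the energy, Theorem 2 the representation error, and Theorem 3 the effect of noise.

The idea for Theorem 1 is to multiply the energy by $t^2$. The decaying regularizer then becomes a fixed cost of at most $\lambda^2$ per spike, which is covered by the gain in (4).

**Theorem 1:** For a constant signal $f$, the energy

$$E(t)=\|f-\lambda A\bar s(t)\|^2+(\lambda^2/t)\|\bar s(t)\|_1$$

is non-increasing for $t>0$. It is strictly decreasing on every interval on which $\bar s\ne0$.

**Proof:** By (2), $E=H/t^2$ with $H=\|r\|^2+\lambda^2\|w\|_1$. A spike adds at most 1 to $\|w\|_1$, so by (4) it does not increase $H$. Between spikes, $w$ is constant and $t\dot r=tf=r+\lambda Aw$, so (3) gives

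$$\tfrac12\,t\dot H=\|r\|^2+\lambda\,v^Tw\le H,$$

strictly if $w\neq0$. Hence $\dot E=(t\dot H-2H)/t^3\le0$, strictly if $w\ne0$. ∎

**Theorem 2:** For a constant signal $f$ and all $t>0$,

$$\|f-\lambda A\bar s(t)\|\le\frac{\lambda}{\rho t}.$$

**Proof:** The left side is $\|r\|/t$. For any input, (2) and (3) give

$$\rho\|r\|\le\|v\|_\infty\le\lambda. \tag{5}$$

∎

**Theorem 3:** Let $F(t)=tf^0+\xi(t)$, where $\xi(t)=\int_0^t\varepsilon(t')dt'$ is the integrated noise. For all $t>0$,

$$\left|\ \|f^0-\lambda A\bar s(t)\|-\frac{\|\xi(t)\|}{t}\ \right|\le\frac{\lambda}{\rho t}. \tag{6}$$

In particular, if $\alpha<1$ and either $\|\xi\|^2=O(t^\alpha)$ or $\|\xi\|=O(t^\alpha)$, the error is $O(t^{-\min(1,1-\alpha)})$ and tends to zero.

**Proof:** By (2), $f^0-\lambda A\bar s=(r-\xi)/t$, so (6) follows from (5) and the triangle inequality. Either hypothesis gives $\|\xi\|=O(t^{\max(\alpha,0)})$, and the rate follows. ∎

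We include both hypotheses because the original statement uses the first and its proof uses the second. For Gaussian white noise, $\xi$ is a Brownian motion with $\mathbb E\|\xi(t)\|^2=\sigma^2t$, and (6) shows that the root-mean-square error is $\sigma/\sqrt t+O(1/t)$.

Theorems 2 and 3 use the firing rule only through $\|v\|_\infty\le\lambda$. They therefore hold under any treatment of simultaneous spikes that preserves this bound.

## 5 Further guarantees

A spike can push other nodes past threshold, so the threshold alone does not show that (3) is ever restored. Theorem 4 closes this gap. Theorem 5 bounds the number of spikes, and Theorem 6 treats discrete time.

**Theorem 4:** For every continuous $F$ and every firing order, each bounded time interval contains finitely many spikes. Hence the evolution is defined for all $t\ge0$ and satisfies (3).

**Proof:** By continuity of $F$, the successive spike times $t_1\le t_2\le\cdots$ are well defined as first hitting times. Suppose there are infinitely many and $t_k\to T<\infty$. The vector $x=F(T)-\lambda Aw$ changes only at spikes. At the $k$-th spike, for all large $k$, we have $\|x-r\|=\|F(T)-F(t_k)\|\le\lambda/4$, and so $a^Tx\ge3\lambda/4$. By the identity in (4), applied to $x$, each of these spikes lowers $\|x\|^2$ by at least $\lambda^2/2$. This cannot happen infinitely often. ∎

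**Theorem 5:** Let $f$ be constant, let $u^*$ solve (1), and let $N(t)$ be the number of spikes up to time $t$. For all $t>0$,

$$\|u(t)\|_1\le\lambda N(t)/t\le2\|u^*\|_1 .$$

**Proof:** Between spikes, $\|r\|^2$ changes at the rate $2r^Tf=2v^Tu^*\le2\lambda\|u^*\|_1$. With (4), this gives $0\le\|r(t)\|^2\le2\lambda t\|u^*\|_1-\lambda^2N(t)$. Finally, $\|w\|_1\le N$. ∎

In discrete time (Algorithm 2 of Hu et al., 2012), all nodes above threshold fire together. Starting from $v^0=s^0=0$, and allowing noise $\varepsilon^t$,

$$v^t=v^{t-1}+A^T(f^0+\varepsilon^t-\lambda As^{t-1}),\qquad s_i^t=\begin{cases}\operatorname{sign}(v_i^t),&|v_i^t|>\lambda,\\0,&\text{otherwise.}\end{cases} \tag{7}$$

Put $\bar s(t)=\frac1t\sum_{k<t}s^k$ and $\xi^t=\sum_{k=1}^t\varepsilon^k$. Since $\|\lambda\bar s\|_\infty\le\lambda$, the error can vanish only if $Au=f^0$ has a solution with $\|u\|_\infty\le\lambda$. Strict inequality suffices. The bound (3) is no longer available, so we use a standard drift argument, like the one for herding (Welling, 2009).

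**Theorem 6:** If $f^0=Au^*$ with $\delta:=\lambda-\|u^*\|_\infty>0$, then (7) satisfies

$$\|f^0-\lambda A\bar s(t)\|\le\frac Ct\Big(1+\max_{k\le t}\|\xi^k\|\Big),$$

where $C$ depends only on $n,\lambda,\delta,\rho$. In particular, the rates of Theorems 2 and 3 hold in discrete time.

**Proof:** Let $x^t=tf^0-\lambda A\sum_{k<t}s^k$, so that the error is $\|x^t\|/t$ and $v^t=A^T(x^t+\xi^t)$. The step $d=x^{t+1}-x^t=A(u^*-\lambda s^t)$ has norm at most $D=2n\lambda$. Dropping the index $t$ and using $v_is_i\ge|v_i|-\lambda$, we get

$$(x+\xi)^Td=v^T(u^*-\lambda s)\le n\lambda^2-\delta\|v\|_1\le n\lambda^2-\delta\rho\|x+\xi\|.$$

Therefore

$$\|x+d\|^2-\|x\|^2\le2n\lambda^2+D^2+2(D+\delta\rho)\|\xi\|-2\delta\rho\|x\|.$$

So there is a constant $K=K(n,\lambda,\delta,\rho)$ such that $\|x\|$ cannot grow while it exceeds $K(1+\|\xi\|)$. Otherwise it grows by at most $D$. By induction from $x^0=0$, we obtain $\|x^t\|\le K(1+\max_{k\le t}\|\xi^k\|)+D$. ∎

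## 6 Examples

Two exact examples show the limits of these results. Both satisfy the standing assumptions of Hu et al. (2012): $n>m$, full row rank, unit columns, and $|A_i^TA_j|<1$ for $i\neq j$. In both, $A_1$ and $A_2$ are unit vectors with $A_1^TA_2=1/2$.

**Simultaneous spikes can raise the energy.** Take $m=2$, $A_3=A_1-A_2$ and $f=A_1+A_2$. Nodes 1 and 2 reach threshold together. If they also fire together, then after $j$ such events

$$w=(j,j,0),\qquad v=\tfrac32(t-j\lambda)(1,1,0),\qquad E=\frac{3(t-j\lambda)^2+2j\lambda^2}{t^2}.$$

At the second event, $t=5\lambda/3$, the energy jumps from $30/25$ to $39/25$. Theorem 1 therefore needs spikes to occur one at a time.

For large $\lambda$, the same formulas describe the noiseless iteration (7), with the second event within one step of $5\lambda/3$. The energy then rises in one step by $9/25+O(1/\lambda)$. Thus the unproved remark of Hu et al. (2012) that Theorem 1 extends to their Algorithm 2 for large $\lambda$ is false without a further hypothesis.

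**The limit need not solve (1).** Take $m=3$, $f=2A_1+A_2$, a unit vector $e$ orthogonal to $A_1$ and $A_2$, and

$$A_{3,4}=\tfrac{7}{20}f\pm\tfrac{\sqrt{57}}{20}e .$$

These are unit vectors because $\|f\|^2=7$. Set $\lambda=1$, since other values only rescale time. While nodes 3 and 4 are silent, $v_3=v_4=\frac7{20}(2v_1+v_2)$. The pair $(v_1,v_2)$ moves with velocity $(5/2,2)$ between the following spikes.

| Time | $(v_1,v_2)$ before | Firing node | $(v_1,v_2)$ after |
|---|---|---|---|
| 2/5 | (1, 4/5) | 1 | (0, 3/10) |
| 3/4 | (7/8, 1) | 2 | (3/8, 0) |
| 1 | (1, 1/2) | 1 | (0, 0) |

Throughout, $0\le v_3=v_4\le49/50$, so nodes 3 and 4 never fire and the cycle repeats. Hence $u(t)\to(2,1,0,0)$, which has $l_1$-norm 3. However, $(0,0,10/7,10/7)$ also represents $f$ and has $l_1$-norm $20/7$. HDA therefore does not always solve basis pursuit exactly, and the factor 2 in Theorem 5 cannot be replaced by 1.

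## 7 Summary

In terms of the accumulated residual, a spike of HDA is a perceptron step. The decrease of the energy follows from inequality (4) and a one-line derivative, with no analysis of signs and no need for exact threshold crossings. Both error bounds follow from the boundedness of the same residual.

The perceptron step also shows that spike cascades terminate and that the output has at most twice the optimal $l_1$-norm. For a sufficiently large threshold, the error bounds carry over to synchronous discrete time, while the monotonicity of the energy does not.
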